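\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}[section]
\newcommand{\one}{\mathbf{1}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bY}{\mathbf{Y}}

\title{Asymptotic normality of the generalized Hill estimator\\ by a union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jordanova and Stehl\'{\i}k showed that the generalized Hill estimator is
asymptotically normal for every regularly varying tail, when first the sample
size $n$ and then the number $k$ of upper order statistics tend to infinity.
We prove their theorem directly from the definition of regular variation.
A union bound over the $k$-element subsets of the sample both identifies the
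limit for fixed $k$ and disposes of ties. The proof needs no quantile
function, no theorem on regularly varying functions and no distribution theory
of order statistics. It allows atoms and covers all powers $p<\alpha/2$ at once.
\end{abstract}

\section{Introduction and preliminaries}

Normal limits for tail index estimators, centered at the true value, are
usually obtained under a second order condition. Jordanova and Stehl\'{\i}k
\cite[Theorem 3.1]{JS} observed that this condition can be dropped if the two
limits involved are taken one after the other. Our aim is to give an
elementary proof of their result.

Let $X_1,X_2,\dots$ be independent random variables with a common distribution
function $F$, not necessarily continuous, and let $\bar F=1-F$. For $\alpha>0$
the notation $\bar F\in RV_{-\alpha}$ means that $\bar F$ is everywhere
positive and
\begin{equation}\label{RV}
\lim_{s\to\infty}\frac{\bar F(ys)}{\bar F(s)}=y^{-\alpha}
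\qquad\text{for each } y>0 .
\end{equation}
The parameter to be estimated is $\gamma=1/\alpha$. Write
$X_{(1,n)}\le\dots\le X_{(n,n)}$ for the ordered sample. For $1\le k<n$ and
$p\ne0$ put
\[
H_{k,n,p}=\frac1k\sum_{i=1}^k\left(\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}}\right)^{p},
\qquad
\hat\gamma_{k,n,p}=\frac1p\left(1-\frac1{H_{k,n,p}}\right).
\]
The latter is the generalized Hill estimator (see \cite{BSS,BGP,PV}). Letting
$p\to0$ gives the estimator of Hill \cite{Hill},
\[
\hat\gamma_{k,n,0}=\frac1k\sum_{i=1}^k\ln\frac{X_{(n-i+1,n)}}{X_{(n-k,n)}} .
\]
On the event $X_{(n-k,n)}\le0$ these statistics may be defined arbitrarily.

After a comparison with earlier arguments, we show in Section 2 that for fixed
$k$ the ratios in these sums, suitably listed, are asymptotically independent
Pareto variables. Section 3 states and proves the theorem, and Section 4
comments on its scope.

Inequalities between vectors are meant in every coordinate,
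$\one=(1,\dots,1)$, and $\Phi$ is the standard normal distribution function.
We write $\stackrel{d}{=}$ and $\stackrel{d}{\to}$ for equality and convergence
in law. Finally, $\bY_k=(Y_1,\dots,Y_k)$, where the $Y_i$ are independent and
$P(Y_i>y)=y^{-\alpha}$ for $y\ge1$.

\subsection{Representations used in earlier proofs}

The substance of the theorem is the limit for fixed $k$. In
\cite[Proposition 2]{JS} it is derived for $p<0$ by writing the quantile
function in Karamata's form and estimating the two resulting error factors.
The case $p=0$ is quoted from \cite{HT}. The bound used there does not apply
to $p>0$, although the theorem includes $0<p<\alpha/2$.

The limit law of ratios of upper order statistics is classical (see
\cite{SmidStam}), and Karamata's representation is not essential for it. The
shortest earlier route that we know for general $F$ combines
\begin{itemize}
\item[a)] the quantile transformation;
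\item[b)] the theorem that the generalized inverse of $1/\bar F$ is regularly
varying with index $\gamma$;
\item[c)] the theorem that the first $k$ uniform order statistics (or Poisson
arrival times), divided by the next one, form an ordered uniform sample
independent of the divisor.
\end{itemize}
See \cite[proof of Theorem 3.1]{IMR} for this argument in the Poisson setting,
and \cite[Sections 1--3]{KOV} for the same ingredients in the sample setting.
The proof below uses none of a)--c), nor does it reprove them.

\subsection{Conditioning on the threshold, and ties}

The closest earlier idea is to condition on $X_{(n-k,n)}$. For continuous $F$
the observations above this threshold are then an independent sample from the
truncated law; compare \cite[proof of Proposition 4.3]{IMR}. With atoms this
description fails, since some of the $k$ largest observations may equal the
threshold. Such ties need not be rare for a general $F$, and they have a
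literature of their own \cite{ESS,BG}.

Our formula \eqref{A} is an integrated form of the conditioning idea. For
$k=1$ and $\by=\one$ it is the familiar expression for the probability of a
unique maximum. The step that we have not seen elsewhere is to use the formula
also for $\by<\one$, where it is only an upper bound. This shows in one line
that ties are negligible.

\section{The limiting distribution for a fixed number of order statistics}

In this section $k$ is fixed, $n>k$, and the $X_i$ are positive. The last
restriction is removed in Section 3.

\subsection{The union bound and the Pareto case}

For each subset $J=\{j_1<\dots<j_k\}$ of $\{1,\dots,n\}$ put
\[
\bR_{n,J}=\frac{(X_{j_1},\dots,X_{j_k})}{\max\{X_j:\ j\le n,\ j\notin J\}} .
\]
Let $J^*$ consist of the indices of the $k$ largest observations, with ties
resolved in favor of smaller indices, and let $\bR_n=\bR_{n,J^*}$. Then
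$\bR_n\ge\one$, and its coordinates are a permutation of the $k$ ratios that
enter the estimators.

The $k$ numerators and the denominator of $\bR_{n,J}$ are independent for each
fixed $J$. Hence, with $M=\max(X_1,\dots,X_{n-k})$, we have for every
$\by\in(0,\infty)^k$
\begin{equation}\label{A}
A_n(\by):=\sum_J P(\bR_{n,J}>\by)=\binom nk\,E\prod_{i=1}^k\bar F(y_iM).
\end{equation}
The union bound gives
\begin{equation}\label{U}
P(\bR_n>\by)\le A_n(\by),\qquad\text{with equality if }\by\ge\one .
\end{equation}
Equality holds because $\bR_{n,J}>\one$ forces $J=J^*$.

\medskip
\noindent\textit{Note:} Let $\bar F(s)=(\delta/s)^\alpha$ for $s\ge\delta>0$.
There are almost surely no ties, so $A_n(\one)=1$, and
$\bar F(y_iM)=y_i^{-\alpha}\bar F(M)$ for $y_i\ge1$. Thus \eqref{A} and
\eqref{U} give $\bR_n\stackrel{d}{=}\bY_k$ for every $n>k$, which recovers
\cite[Proposition 1]{JS}.

\subsection{Regularly varying tails}

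\begin{prop}\label{P}
If $\bar F\in RV_{-\alpha}$, then $\bR_n\stackrel{d}{\to}\bY_k$ as
$n\to\infty$.
\end{prop}

\noindent\textbf{Proof:}
Put $a_n=A_n(\one)=P(\bR_n>\one)\le1$ and $G(\by)=\prod_i y_i^{-\alpha}$.
Fix $\by\in(0,\infty)^k$ and $\varepsilon>0$. By \eqref{RV} there is $t>0$
such that
\[
\Bigl|\prod_{i=1}^k\bar F(y_is)-G(\by)\bar F(s)^k\Bigr|
\le\varepsilon\bar F(s)^k,\qquad s>t .
\]
For $s\le t$ the left side is at most $1+G(\by)$. Substituting $s=M$ and using
\eqref{A}, we get
\[
|A_n(\by)-G(\by)a_n|\le\varepsilon a_n+\bigl(1+G(\by)\bigr)\binom nkF(t)^{n-k}.
\]
The last term tends to $0$ because $F(t)<1$. As $\varepsilon$ is arbitrary,
\begin{equation}\label{S}
A_n(\by)=G(\by)\,a_n+o(1).
\end{equation}

First take $\by=c\one$ with $0<c<1$. By \eqref{U} and \eqref{S},
\[
1=P(\bR_n>c\one)\le c^{-k\alpha}a_n+o(1).
\]
So $\liminf a_n\ge c^{k\alpha}$, and letting $c\uparrow1$ gives $a_n\to1$.

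Next take $\by\ge\one$. The same two relations now give
$P(\bR_n>\by)\to G(\by)=P(\bY_k>\by)$. For any other $\by\in\mathbb R^k$,
replacing each $y_i$ by $\max(y_i,1)$ changes $P(\bR_n>\by)$ by at most
$1-a_n$ and leaves $P(\bY_k>\by)$ unchanged. Thus the joint survival functions
converge everywhere. \hfill$\Box$

\section{Asymptotic normality of the estimators}

Let $p\gamma<1/2$. In order to treat all $p$ together we use the Box--Cox
transformation $g_p(y)=(y^p-1)/p$, with $g_0(y)=\ln y$. Integration gives
$EY_1^q=1/(1-q\gamma)$ for $q\gamma<1$, and $\ln Y_1$ is exponential with mean
$\gamma$. Therefore, whether or not $p=0$, the mean and variance of $g_p(Y_1)$
are
\begin{equation}\label{mom}
\mu=\frac{\gamma}{1-p\gamma},\qquad
\tau^2=\frac{\gamma^2}{(1-p\gamma)^2(1-2p\gamma)}\qquad(\tau>0).
\end{equation}

\begin{thm}[{\cite[Theorem 3.1]{JS}}]\label{T}
Suppose that $\bar F\in RV_{-\alpha}$ and $\gamma=1/\alpha$. For every
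$x\in\mathbb R$ the following iterated limits exist and have the stated value.
\begin{enumerate}
\item For the Hill estimator,
\[
\lim_{k\to\infty}\lim_{n\to\infty}
P\left(\frac{\sqrt k\,(\hat\gamma_{k,n,0}-\gamma)}{\gamma}<x\right)=\Phi(x).
\]
\item For $p\ne0$ with $p\gamma<1/2$,
\[
\lim_{k\to\infty}\lim_{n\to\infty}
P\left(\frac{\sqrt k\,\bigl(H_{k,n,p}-\frac1{1-p\gamma}\bigr)}
{\frac{p\gamma}{(1-p\gamma)\sqrt{1-2p\gamma}}}<x\right)=\Phi(x).
\]
\item For $p\gamma<1/2$,
\[
\lim_{k\to\infty}\lim_{n\to\infty}
P\left(\frac{\sqrt k\,(\hat\gamma_{k,n,p}-\gamma)}
{\frac{\gamma(1-p\gamma)}{\sqrt{1-2p\gamma}}}<x\right)=\Phi(x).
\]
\end{enumerate}
\end{thm}

\noindent\textbf{Proof:}
Statement 1 is statement 3 with $p=0$. We may assume that the $X_i$ are
positive. Indeed, replacing $X_i$ by $\max(X_i,1)$ preserves \eqref{RV} and
alters the statistics only if $X_{(n-k,n)}<1$. For fixed $k$ this event has
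probability at most $\binom nkF(1)^{n-k}\to0$.

For $\br\in[1,\infty)^k$ define the continuous functions
\[
B(\br)=\frac1k\sum_{i=1}^kg_p(r_i),\qquad
Z=\frac{\sqrt k\,(B-\mu)}{\tau},\qquad
W=\frac{Z}{(1-p\gamma)(1+pB)} .
\]
Here $1+pB(\br)=k^{-1}\sum_i r_i^p>0$. At $\br=\bR_n$ we have
$H_{k,n,p}=1+pB$ for $p\neq0$, and $\hat\gamma_{k,n,p}=B/(1+pB)$ for all $p$.
Since
\[
1+pB-\frac1{1-p\gamma}=p(B-\mu),\qquad
\frac{B}{1+pB}-\gamma=\frac{(1-p\gamma)(B-\mu)}{1+pB},
\]
the normalized statistics in 2 and 3 are exactly $Z(\bR_n)$ and $W(\bR_n)$.

Both $Z$ and $W$ are strictly increasing functions of $B$, and $B(\bY_k)$ has
a density. So $Z(\bY_k)$ and $W(\bY_k)$ have no atoms. By Proposition \ref{P}
and continuous mapping, the inner limits exist for every $x$ and equal
$P(Z(\bY_k)<x)$ and $P(W(\bY_k)<x)$.

Now let $k\to\infty$. By \eqref{mom} and the central limit theorem,
$Z(\bY_k)\stackrel{d}{\to}N(0,1)$. By the law of large numbers the denominator
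of $W(\bY_k)$ tends in probability to $(1-p\gamma)(1+p\mu)=1$. Slutsky's lemma
gives $W(\bY_k)\stackrel{d}{\to}N(0,1)$. \hfill$\Box$

\section{Discussion and conclusions}

Neither Proposition \ref{P} nor Theorem \ref{T} is claimed as a new statement;
the contribution is the proof. The tail assumption is used once, as the
pointwise limit \eqref{RV} at finitely many fixed values $y_1,\dots,y_k$. No
uniformity in $y$ is needed. The location of the threshold is never
determined either: it suffices that $P(M\le t)$ decreases geometrically in $n$
while $\binom nk$ grows polynomially. The power $p$ is introduced only after
the ratios have converged, which is why its sign plays no role. The condition
$p\gamma<1/2$ serves to make the variance in \eqref{mom} finite.

As in \cite{JS}, the order of the limits is part of the theorem. Nothing is
asserted about a prescribed sequence $k=k(n)\to\infty$, along which the bias
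need not be negligible; for that regime see \cite{HT,KOV}.

\end{document}
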